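\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nn}[1]{[\![#1]\!]}
\newcommand{\av}[1]{\big\langle #1\big\rangle}
\newcommand{\Rea}{\operatorname{Re}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Vibrational turnpikes: the local exponential turnpike phenomenon for nonlinear problems with bounded cheap controls}
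\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonlinear optimal control problems in which some controls are bounded but absent from the cost, near an equilibrium at which the running cost is stationary. We work in a normal form that covers control-affine systems with a positive definite state weight and mechanical systems with a positive definite configuration weight, provided the unpenalized inputs are independent. The long-time behavior is in general not that of the linearized problem, even for a flat system whose reduced Euler-Lagrange operator is hyperbolic. It is governed by a convex \emph{tangent problem}, in which fast oscillations of the control act as additional inputs. We prove that a local exponential turnpike estimate, linear in the size of the endpoints, holds if and only if the tangent problem is controllable and has no unobservable imaginary mode, and that the two problems then have the same optimal exponent. For a positive definite state weight, the criterion is the Kalman condition with the Lie brackets of the unpenalized fields added to the inputs. Under an observability condition, generic in that class when there are at least two unpenalized inputs, and for small endpoints in a cone, the optimal control has no turnpike: it remains of order one in mean on every window of fixed length, and its total variation grows exponentially with the horizon. We compute the exponent for the planar quadrotor.
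\end{abstract}

\section{Introduction}

\subsection{Main objective}
The nonlinear exponential turnpike theorem of \cite{TZ15} is a linearization principle. Under the strong Legendre condition, an optimal trajectory near an optimal steady state behaves like a solution of the linearized extremal system, and the spectral gap of that system gives the rate of approach. Fliess, Lobry and Tr\'elat \cite{FLT} showed that, for linear-quadratic problems, this spectral picture survives when the control weight is only semidefinite. The relevant object is then the Euler-Lagrange operator $\cE(D)$ of a flat output, whose order may drop. They asked whether a hyperbolic analysis near the steady solution also gives the turnpike for nonlinear flat systems, and how singular limits with concentration and oscillation should be described.

We address the nonlinear question in the semidefinite regime, when the unpenalized (or \emph{cheap}) controls range over a compact convex neighborhood of zero. In this regime the linearization principle fails. Suppose that the state is at distance $\eps$ from the equilibrium, and that a cheap control reaches the cost after $k$ integrations. At a running cost of order $\eps^2$, it can sustain an oscillation of amplitude $\eps$ and period $\eps^{1/k}$. Nonlinear terms may rectify this oscillation into a drift of order $\eps$. Both the cost and the drift are then as large as those of the linear-quadratic model, however small $\eps$ is.

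We determine what replaces the linearization. We consider problems in the normal form of Section~\ref{nfsec}, in which all cheap inputs have the same order $k\geq1$ and the running cost is stationary at the equilibrium. Penalized inputs are allowed as well. Averaging over periodic oscillations defines a convex Hamiltonian, homogeneous of degree two, and hence a convex \emph{tangent problem}. The results are as follows.
\begin{itemize}
\item \emph{A necessary and sufficient condition.} The local exponential turnpike estimate, linear in the size of the endpoints, holds if and only if the tangent problem is controllable and has no unobservable imaginary mode (Theorem~\ref{mainth}). The linearization need not be controllable.
\item \emph{The optimal exponent.} It equals that of the tangent problem (Theorem~\ref{mainth}). It can be larger or smaller than the one given by $\cE(D)$, and it depends on the control bounds.
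\item \emph{No turnpike for the control.} Under an observability condition, and for small endpoints in a cone, the optimal control vibrates on the whole horizon, and its total variation is exponentially large in $T$ (Theorem~\ref{vibth}).
\end{itemize}
For a control-affine system with a positive definite state weight and independent cheap inputs, the first result becomes a rank condition involving Lie brackets of length two, and the observability condition is generic as soon as there are two cheap inputs (Corollary~\ref{affine}).

\subsection{Bibliographical comments}

\paragraph{Turnpike theory.}
The regular theory is developed in \cite{TZ15,TZZ18} and surveyed in \cite{TZ25}. Linear-quadratic criteria are given in \cite{GG21}, and recent extensions include linear-convex problems \cite{SY26} and nonlinear problems in discrete time \cite{PCG26}. For control-affine problems, a turnpike along singular arcs was obtained in \cite{CDGMP} for a biological model. We are not aware of an earlier criterion, or of a formula for the exponent, in the situation considered here.

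\paragraph{Flatness and high-frequency control.}
Euler-Lagrange equations for nonlinear systems are derived by algebraic means in \cite{JDF24,FJK26}. That fast oscillations generate Lie brackets and symmetric products is classical \cite{Liu97,Bullo02,BR10}. It was used in \cite{FLMR} to obtain flat averaged systems, and in \cite{Zuyev16} for exponential stabilization. In those works the oscillation is designed. Here optimality selects it, and its price has to be computed.

\paragraph{Singular regimes.}
With unbounded cheap controls, minimizers are in general replaced by generalized ones \cite{GS09}. With bounded controls, chattering and spiraling arcs that reach a singular regime in \emph{finite} time are studied in \cite{ZB94,RML21}. The oscillations found below last for the whole horizon. The closest antecedent of our averaged Hamiltonian is Dmitruk's Legendre-type condition \cite{Dmitruk}, which tests the optimality of a singular extremal on cycles constrained by the control set.

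\paragraph{Methods.}
Averaging over fast controlled motions is a standard device in singular perturbations \cite{Gaitsgory}. Deducing decay estimates from a homogenized limit is the compactness method of \cite{AL87}. Our use of Gagliardo-Nirenberg inequalities is close to that of \cite{BM18}, and the differential inequality in Proposition~\ref{pointwise} is in the spirit of the energy method of \cite{Bernis}.

\subsection{Structure of the article}
Section~\ref{quad} presents the planar quadrotor. Section~\ref{redsec} introduces the normal form and the tangent problem. Section~\ref{estsec} contains the estimates on optimal trajectories. Section~\ref{mainsec} proves the two theorems and applies them to control-affine and mechanical systems. Section~\ref{concl} lists some open questions.

\section{A motivating example: the planar quadrotor}\label{quad}

Let $g,M>0$. Consider
\begin{equation}\label{quadsys}
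\ddot q_1=-(g+u_1)\sin\theta,\qquad \ddot q_2=(g+u_1)\cos\theta-g,\qquad \ddot\theta=u_2,
\end{equation}
with $|u_1|,|u_2|\leq M$, prescribed endpoints $x_0,x_1$, and the cost $\frac12\int_0^T(q_1^2+q_2^2+\theta^2)\,dt$. Near the origin the system is flat, with flat output $(q_1,q_2)$. In the linearization, $\theta=-\ddot q_1/g$, so that
$$\cE(D)=\diag\big(1+g^{-2}D^4,\ 1\big).$$
This operator is hyperbolic, with spectral gap $\sqrt{g/2}$. The constraint is inactive at the equilibrium, so one might expect this number to be the turnpike exponent. Set
$$\nn{x}=|q_1|+|\dot q_1|+|q_2|+|\theta|+\dot q_2^2+\dot\theta^2 .$$

\begin{proposition}\label{quadprop}
Let
$$\mu_*=\frac1{\sqrt2}\Big(g^2+\frac{5M^2}{12}\Big)^{1/4}.$$
For $0<\mu<\mu_*$ there is $C>0$ such that, for small endpoints and large $T$, every optimal trajectory satisfies
$$\nn{x(t)}\leq C\big(\nn{x_0}+\nn{x_1}\big)\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\qquad\forall t\in[0,T].$$
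No such estimate holds with $\mu>\mu_*$. For the rest-to-rest transfer from $(q_1,q_2,\theta)=(\eps,0,0)$ to the origin, with $\eps>0$ small and $T$ large, every optimal control has total variation at least $c\,\eps^{-1/2}e^{\mu T/4}$, for every $\mu<\mu_*$ and some $c=c(\mu)>0$.
\end{proposition}

The correction comes from the term $-u_1\theta$ in $\ddot q_1$: vibrating the thrust and the tilt together produces a lateral force. The next lemma gives its price. Throughout, $\langle\cdot\rangle$ denotes the mean value of a periodic function.

\begin{lemma}\label{square}
Let $\sigma\geq0$. The maximum of $\av{\sigma\dot y^2-\frac12y^2}$ over scalar periodic functions with $|\ddot y|\leq M$ is $\frac5{12}M^2\sigma^2$.
\end{lemma}

\begin{proof}
Put $\kappa=\frac5{12}M^2\sigma^2$. If $\ddot y$ is a square wave of amplitude $M$ and period $4h$, and $\langle y\rangle=0$, the mean value is $M^2(\sigma h^2/3-h^4/15)$. Its maximum over $h$ is $\kappa$, and adding a constant to $y$ can only decrease it.

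For a general $y$, we show that $\frac12y^2+\kappa-\sigma\dot y^2$ has a nonnegative integral. It is nonnegative where $\dot y=0$. On a component of $\{\dot y\neq0\}$, the function $y$ moves monotonically between two values $\alpha<\beta$, and $|\dot y|\leq\big(2M\min(y-\alpha,\beta-y)\big)^{1/2}$. The integral over this component is
$$\int_\alpha^\beta\Big(\frac{y^2/2+\kappa}{|\dot y|}-\sigma|\dot y|\Big)dy .$$
It decreases when $|\dot y|$ is replaced by its upper bound. It then becomes the integral over half a period of a square-wave motion, which is nonnegative by the first computation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{quadprop}]
We use the general results proved below. The system is in normal form with $k=2$, $y=(q_2,\theta)$, $z=(q_1,\dot q_1)$ and $P=(0,-g\theta-u_1\theta)$. For periodic functions, $-\langle\ddot q_2\theta\rangle=\langle\dot q_2\dot\theta\rangle$. Moreover $p_2\dot q_2\dot\theta\leq\frac12|p_2|(\dot q_2^2+\dot\theta^2)$, with equality for one of the choices $q_2=\pm\theta$. By Lemma~\ref{square}, the averaged Hamiltonian \eqref{split} is
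$$\cH(p)=\tfrac12g^2p_2^2+\tfrac5{24}M^2p_2^2 .$$
The extremal equation of the tangent problem is thus $q_1^{(4)}+(g^2+\frac5{12}M^2)q_1=0$. Condition \ref{H3} holds, because $p_2\equiv0$ forces $p_1\equiv0$ and $z\equiv0$. The conclusions follow from Theorems~\ref{mainth} and~\ref{vibth} and Remarks~\ref{quadratic} and~\ref{global}.
\end{proof}

Note that the discrepancy with the linear prediction grows when the control bound is relaxed.

\section{Averaged reduction of semidefinite problems}\label{redsec}

\subsection{The normal form}\label{nfsec}
Let $k,m,d\geq1$ and $m'\geq0$. The state is $x=(z,Y)$, with $z\in\R^d$, $Y=(y_0,\dots,y_{k-1})\in(\R^m)^k$ and $y=y_0$. The cheap control $u\in U\subset\R^m$ and the penalized control $v\in V\subset\R^{m'}$ range over compact convex neighborhoods of $0$. We give the weights $k$ to $z$, $k-j$ to $y_j$ and $0$ to $u$, and we set
$$\rho=\rho(Y)=\sum_{j=0}^{k-1}|y_j|^{1/(k-j)},\qquad \nn{x}=|z|+\rho^k .$$
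For $k=1$, $\nn{\cdot}$ is a norm. The problem is
\begin{equation}\label{prob}
\left\{\begin{aligned}
&\dot y_j=y_{j+1}\quad(j<k-1),\qquad \dot y_{k-1}=u+a(x,u)+b(x)v,\\
&\dot z=Az+P(Y,u)+B_0v+\varphi(x,u)+\psi(x)v,\\
&x(0)=x_0,\qquad x(T)=x_1,\qquad \min\int_0^T\Big(\ell(x)+\tfrac12|v|^2\Big)dt .
\end{aligned}\right.
\end{equation}
All maps are smooth near $x=0$, and $a,P,\varphi$ are affine in $u$. We assume that $P$ is a polynomial, weighted homogeneous of degree $k$, that $a(0,u)=0$ and $\psi(0)=0$, and that, for some matrix $S$,
\begin{equation}\label{rem}
\varphi(x,u)=O\big(\nn{x}^{1+1/k}\big),\qquad \ell(x)=\tfrac12|Sz|^2+\tfrac12|y|^2+O\big(\nn{x}^{2+1/k}\big).
\end{equation}
By Taylor's formula, these bounds may be differentiated: $\partial_z\varphi=O(\nn{x}^{1/k})$ and $\partial_z\ell=O(\nn{x})$, while $|y_j||\partial_{y_j}\varphi|=O(\nn{x}^{1+1/k})$ and $|y_j||\partial_{y_j}\ell|=O(\nn{x}^2)$. Section~\ref{classes} brings two broad classes of problems to this form.

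As with a flat output, $y$ can be used as a free variable. Given $y$, $v$ and one value of $z$, the equations determine $z$ and $u$. If $y^{(k)}\in\vartheta U$ for a fixed $\vartheta<1$, and if $x$ and $v$ are small, then $u\in U$.

We fix $\delta>0$, small enough in terms of the data, and set $\cO=\{\nn{x}\leq\delta\}$. All trajectories are taken in $\cO$. A trajectory is \emph{optimal} if it minimizes the cost among those with the same time interval and endpoints. By the usual compactness argument, one exists as soon as the endpoints can be joined. Global optimality is discussed in Remark~\ref{global}.

\begin{definition}\label{tpdef}
Problem \eqref{prob} has the \emph{turnpike property with exponent $\mu>0$} if there are $C,\eps_0,T_0>0$ such that, whenever $T\geq T_0$ and $\eps=\nn{x_0}+\nn{x_1}\leq\eps_0$, optimal trajectories exist and all of them satisfy
\begin{equation}\label{tp}
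\nn{x(t)}+\Vert v\Vert_{L^2([t-1,t+1]\cap[0,T])}\leq C\eps\big(e^{-\mu t}+e^{-\mu(T-t)}\big)\qquad\forall t\in[0,T].
\end{equation}
\end{definition}

We write $J_I$ for the cost on an interval $I$. A subscript $\partial I$, as in $\rho_{\partial I}$, denotes the sum of the values at the two ends of $I$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{The averaged Hamiltonian}

\begin{lemma}\label{chain}
There are $\tau_0,c_0>0$ such that the following hold for functions $y$ on an interval $I$ whose $k$-th derivative obeys a fixed bound, with $Y=(y,\dots,y^{(k-1)})$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Any $Y_0$ can be joined to $0$, and $0$ to $Y_0$, in time $\tau_0\rho(Y_0)$, with $y^{(k)}\in\frac12U$ and $\rho\leq C\rho(Y_0)$. We call these \emph{connecting arcs}.
\item $\rho(t')\leq C(\rho(t)+|t-t'|)$. If $s=c_0\rho(t)\leq|I|$, then $\int_{I\cap[t-s,t+s]}\rho^{2k}\geq s^{2k+1}$.
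\item $\int_I\rho^{2k}\leq C\big(\int_I|y|^2+\rho_{\partial I}^{2k+1}\big)$, with $C$ independent of $I$.
\end{enumerate}
\end{lemma}

\begin{proof}
The \emph{dilation} $y(t)\mapsto\lambda y(\lambda^{-1/k}t)$ preserves the values of $y^{(k)}$ and multiplies $\rho^k$ by $\lambda$. For (i), we may thus assume $\rho(Y_0)=1$ and use Hermite interpolation on a long enough interval. The first part of (ii) is Taylor's formula. Exchanging $t$ and $t'$, it gives $\rho\geq s$ on $I\cap[t-s,t+s]$ if $c_0$ is small. For (iii), extend $y$ by connecting arcs to a compactly supported function, and apply the Gagliardo-Nirenberg inequalities \cite{Nirenberg}
$$\Vert y^{(j)}\Vert_{L^{2k/(k-j)}(\R)}\leq C\Vert y^{(k)}\Vert_{L^\infty(\R)}^{j/k}\Vert y\Vert_{L^2(\R)}^{1-j/k},\qquad 0\leq j<k.\qedhere$$
\end{proof}

The \emph{averaged Hamiltonian} is
\begin{equation}\label{Hdef}
\cH(p)=\tfrac12|B_0^\top p|^2+\sup_y\av{p^\top P(Y,y^{(k)})-\tfrac12|y|^2},\qquad p\in\R^d,
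\end{equation}
where $y$ ranges over the periodic functions, of any period, with $y^{(k)}\in U$. Let $\Phi(w)=\sup_p(p^\top w-\cH(p))$ be its convex conjugate.

Write $P(Y,u)=By+N(Y,u)$, where $By$ is the linear part. Every monomial of $N$ contains a component of $u$ or of some $y_j$ with $j\geq1$. By homogeneity, $y_0$ enters $N$ only through terms bilinear in $(y_0,u)$, so $\langle N\rangle$ does not change when a constant is added to $y$. Maximizing separately over the mean of $y$, we get
\begin{equation}\label{split}
\begin{aligned}
\cH(p)&=\tfrac12|B^\top p|^2+\tfrac12|B_0^\top p|^2+\cK(p),\\
\cK(p)&=\sup_y\av{p^\top N(Y,y^{(k)})-\tfrac12|y|^2}.
\end{aligned}
\end{equation}
The term $\cK\geq0$ is the contribution of vibrations.

A \emph{mode} is a pair $(\gamma,\bar v)$, where $\bar v\in\R^{m'}$ and $\gamma$ is a periodic function such that $\gamma^{(j)}(0)=0$ for $j<k$ and $\gamma^{(k)}\in\vartheta U$ for some $\vartheta<1$. Its \emph{drift} is $\langle P\rangle+B_0\bar v$, with $P$ evaluated along $\gamma$, and its \emph{price} is $\frac12\langle|\gamma|^2\rangle+\frac12|\bar v|^2$. Dilating $\gamma$ by $\lambda$ and multiplying $\bar v$ by $\lambda$ multiplies the drift by $\lambda$ and the price by $\lambda^2$.

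\begin{lemma}\label{modes}
The functions $\cH,\cK,\Phi$ are convex, nonnegative and positively homogeneous of degree two. One has $\cH(p)\leq C|p|^2$ and $\Phi(w)\geq c|w|^2$. The epigraph of $\Phi$ is the closure of the set of pairs $(w,r)$ such that some mode has drift $w$ and price at most $r$.
\end{lemma}

\begin{proof}
Convexity is clear, and homogeneity follows by dilation. Take a periodic $y$, multiply it by $\vartheta$ close to $1$, repeat many periods and add connecting arcs. This changes the averages arbitrarily little. Hence $\cH(p)$ is the supremum over modes of $p^\top(\text{drift})-\text{price}$. Since $|P|\leq C\rho^k$, Lemma~\ref{chain}(iii) gives the two bounds.

Concatenating many periods of two modes, and averaging their $\bar v$, shows that the closed set in the statement is convex. It is therefore the epigraph of a closed convex function whose conjugate is $\cH$, and this function is $\Phi$.
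\end{proof}

In particular, the square roots of $\cH$, $\cK$ and $\Phi$ are sublinear.

\subsection{The tangent problem}
The \emph{tangent problem} is
\begin{equation}\label{tan}
\dot z=Az+w,\quad z(0)=z_0,\quad z(T)=z_1,\quad \min\ \bar J=\int_0^T\Big(\tfrac12|Sz|^2+\Phi(w)\Big)dt .
\end{equation}
Only trajectories of finite cost are admitted. Its turnpike property is defined as in Definition~\ref{tpdef}, with $|z(t)|$ on the left of \eqref{tp}, with $\eps=|z_0|+|z_1|$, and without smallness. We denote by $\mu_*$ the supremum of the exponents for which it holds. Consider the conditions:
\begin{enumerate}[label={\rm(H\arabic*)},leftmargin=2.6em]
\item\label{H1} there is no $p\neq0$ such that $\cH(e^{-tA^\top}p)=0$ for all $t\in\R$;
\item\label{H2} $A$ has no eigenvector in $\ker S$ with a purely imaginary eigenvalue (zero included).
\end{enumerate}
Condition \ref{H1} is controllability with inputs in a cone, as in \cite{Brammer}. Under \ref{H2} there is a matrix $\Lambda$ such that $A-\Lambda S$ has no imaginary eigenvalue. Integrating the stable part forward and the unstable part backward, we see that every solution of $\dot z=Az+f$ satisfies
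\begin{equation}\label{dich}
\sup_I|z|^2+\int_I|z|^2\leq C\Big(|z|_{\partial I}^2+\int_I\big(|Sz|^2+|f|^2\big)\Big),
\end{equation}
with $C$ independent of $I$.

\begin{remark}
If $\cK$ is dropped, \eqref{tan} is the linearized problem, with $y$ regarded as a control. Its extremal system is
\begin{equation}\label{lin}
\dot z=Az+(BB^\top+B_0B_0^\top)p,\qquad \dot p=S^\top Sz-A^\top p .
\end{equation}
When the linearization is controllable, \ref{H1} holds, the eigenvalues of \eqref{lin} are the characteristic roots of the operator $\cE(D)$ of \cite{FLT}, and \ref{H2} is its hyperbolicity.
\end{remark}

We shall use twice the following observation, proved by iteration. If $0\leq\phi\leq\phi_0$ on $[0,T]$ and
\begin{equation}\label{three}
\phi(t)\leq e^{-\mu\Theta}\max\big(\phi(t-\Theta),\phi(t+\Theta)\big)\qquad\forall t\in[\Theta,T-\Theta],
\end{equation}
then $\phi(t)\leq e^{\mu\Theta}\phi_0\,e^{-\mu\min(t,T-t)}$ on $[0,T]$.

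\begin{lemma}\label{tanlem}
Assume \ref{H1}. There is $L\geq2$ with the following properties.
\begin{enumerate}[label={\rm(\roman*)}]
\item There are finitely many distinct times $t_i\in(0,L)$, and modes with drifts $w_i$, such that the vectors $e^{-t_iA}w_i$ positively span $\R^d$.
\item If $T=L$ or $T\geq2L$, then \eqref{tan} has a solution, of cost at most $C(|z_0|^2+|z_1|^2)$, with $C$ independent of $T$.
\item If $T\geq2L$, every optimal trajectory has a costate $p$ with
$$\dot p=S^\top Sz-A^\top p,\qquad w\in\partial\cH(p).$$
Moreover $|(\dot z,\dot p)|\leq C|(z,p)|$, and $\sup_I|p|\leq C\sup_I|z|$ on every subinterval $I$ of length $2L$.
\item If \ref{H2} also holds, then $\mu_*>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For every unit vector $p$ there are a time $t$ and a mode whose drift $w$ satisfies $p^\top e^{-tA}w>0$. By compactness, finitely many pairs suffice. Translating and perturbing the times, we make them positive and distinct.

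(ii) Take for $w$ nonnegative multiples of the $w_i$ on short intervals around the $t_i$. This joins any two points in time $L$, with the stated cost. For $T\geq2L$, go to $0$ and wait there. Existence follows from the direct method.

(iii) The minimal cost is a finite convex function of $z_1$, hence subdifferentiable. This gives a normal multiplier, and the stated conditions follow \cite{Rockafellar}. By homogeneity, $|w|\leq C|p|$ and $\Phi(w)=\cH(p)$. On $I=[t_0,t_0+2L]$, (ii) gives $\int_I\cH(p)\leq C\sup_I|z|^2$. Also $p(t_0+t)=e^{-tA^\top}p(t_0)+O(\sup_I|z|)$. We conclude because $\sqrt{\cH}$ is sublinear and, by (i), $\int_0^L\cH(e^{-tA^\top}\xi)\,dt\geq c|\xi|^2$ for all $\xi$.

(iv) By (ii) and \eqref{dich}, an optimal trajectory satisfies $\sup_I|z|^2+\int_I|z|^2\leq C|z|_{\partial I}^2$ whenever $|I|\geq2L$. Take $I=[t-\Theta,t+\Theta]$ with $\Theta\geq2L$. Each of the two outer quarters of $I$ contains a point where $|z|^2\leq C|z|^2_{\partial I}/\Theta$. Applying the estimate again between these points gives $|z(t)|^2\leq C|z|^2_{\partial I}/\Theta$. For large $\Theta$, this is \eqref{three} with some $\mu>0$.
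\end{proof}

\begin{remark}\label{quadratic}
Suppose that $\cH(p)=\frac12p^\top\Xi p$. Then \eqref{tan} is a regular linear-quadratic problem, and \ref{H1} is the Kalman condition for $(A,\Xi)$. Under \ref{H1} and \ref{H2}, $\mu_*$ is the distance from the imaginary axis to the spectrum of
$$\begin{pmatrix}A&\Xi\\ S^\top S&-A^\top\end{pmatrix}.$$
Indeed, this matrix is hyperbolic, and Lemma~\ref{tanlem}(iii), with the bound on $\sup|z|$ above, controls $(z,p)$ at both ends. Hence every exponent below the gap is admissible. Conversely, its eigensolutions are optimal by convexity, and they have $z\not\equiv0$ by controllability.
\end{remark}

\section{Estimates for optimal trajectories}\label{estsec}

In this section $L$ is given by Lemma~\ref{tanlem} whenever \ref{H1} is assumed. We measure a trajectory on $I$ by
$$e(I)^2=\sup_I|z|^2+\int_I\big(\nn{x}^2+|v|^2\big).$$
For $|I|\geq1$, Lemma~\ref{chain}(ii) gives the crude bound
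\begin{equation}\label{crude}
\sup_I\rho^{2k+1}\leq Ce(I)^2 .
\end{equation}
Under \ref{H2}, every trajectory satisfies
\begin{equation}\label{energy}
e(I)^2\leq C\big(J_I+|z|_{\partial I}^2+\rho_{\partial I}^{2k+1}\big).
\end{equation}
To see this, note that $|\dot z-Az|\leq C(\rho^k+|v|+\delta^{1/k}|z|)$ and
$$\int_I\big(|Sz|^2+|y|^2+|v|^2\big)\leq2J_I+C\delta^{1/k}e(I)^2 .$$
Combine \eqref{dich} with Lemma~\ref{chain}(iii), and absorb the terms containing $\delta$.

\subsection{Correction of a defect}
A \emph{broken trajectory} satisfies the equations and the constraints, except that $z$ has one jump $\zeta$, at an interior time $t_*$ where $Y(t_*)=0$. The next lemma repairs the jump. The difficulty is that the control may be saturated and the linearization may be uncontrollable.

\begin{lemma}\label{correct}
Assume \ref{H1}. There are $c_1,\eps_1,C>0$ with the following property. Given a broken trajectory on $I$, with $|I|\geq L$, $e(I)\leq\eps\leq\eps_1$ and $|\zeta|\leq c_1\eps$, there is a trajectory with the same endpoints whose cost is larger by at most
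$$C\eps\big(|\zeta|+\eps^{1+1/k}\big).$$
\end{lemma}

\begin{proof}
We may work on a subinterval of length $L$ containing $t_*$, say $I=[0,L]$. Let $(\gamma_i,\bar v_i)$, of period $\tau_i$, be the modes of Lemma~\ref{tanlem}(i). After dilating them, there are continuous functions $s_i$ from the closed unit ball of $\R^d$ to $[0,1]$ such that
$$\sum_is_i(\xi)e^{-t_iA}w_i=\xi .$$
We choose successively $h$ small, $K$ large, $K'$ large, and finally $c_1$ and $\eps_1$ small. Set
$$\Delta=|\zeta|/\eps+K'\eps^{1/k}.$$

\emph{Construction.} By averaging over their positions, we find disjoint intervals $I_i\subset(t_i-h,t_i+h)$ of length $3\Delta$ such that
$$\nn{x}_{\partial I_i}\leq C_h\eps,\qquad \int_{I_i}\big(\nn{x}^2+|v|^2\big)\leq C_h^2\eps^2\Delta .$$
We take $K\geq C_h$. Let $I'$ be the smallest interval containing $t_*$ and all the $I_i$. Let $\lambda=C_2K\eps\Delta$, with $C_2$ fixed below. For $|\xi|\leq1$, define $(\tilde y,\tilde v)$ as follows.
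\begin{itemize}
\item Outside $I'$ it is $(y,v)$. On $I'\setminus\bigcup I_i$ it is $(1-\lambda)(y,v)$.
\item On the first and last thirds of $I_i$, take $\tilde v=0$, and link the neighboring value of $\tilde Y$ with $0$ by a connecting arc and a rest. There is enough time if $K'$ is large.
\item On the middle third of $I_i$, take $\tilde v=s_iK\eps\bar v_i$. Cut it into as many slots of length $\tau_i(K\eps)^{1/k}$ as possible. In each slot, run one period of $\gamma_i$ dilated by $s_i^{k/(k+1)}K\eps$. Rest for the remaining time.
\end{itemize}
The jet $\tilde Y$ is continuous, since $Y(t_*)=0$. Solve the equations on $I'$ for $\tilde z$ and $\tilde u$, starting from the value of $z$ just before $I'$. Put $Z=\tilde z-z$. It has the jump $-\zeta$ at $t_*$, and it depends continuously on $\xi$.

\emph{Admissibility.} The following estimates hold as long as $|Z|\leq\eps$, with constants independent of $h,K,K',C_2$. On $I'\setminus\bigcup I_i$, the equations and \eqref{rem} give
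\begin{equation}\label{off}
\tilde u=(1-\lambda)u+O(|Z|+\lambda|x|),\qquad \dot Z=AZ+O\big(\beta\,(|Z|+\lambda)\big),
\end{equation}
where $\beta=(\nn{x}+\eps)^{1/k}+|v|$ satisfies $\int_I\beta\leq C\eps^{1/k}$. On $I_i$ we have $\nn{\tilde x}+|\tilde v|\leq CK\eps$ and $\int_{I_i}|\dot Z-AZ|\leq CK\eps\Delta$. The integral of $P$ along $\tilde y$ over one slot is $s_i(K\eps)^{1+1/k}\tau_i$ times the mean of $P$ along $\gamma_i$. Therefore
\begin{equation}\label{on}
\int_{I_i}(\dot Z-AZ)=K\eps\Delta\Big(s_iw_i+O\Big(\frac{C_h}K+\frac{K^{1/k}}{K'}+(K\eps)^{1/k}\Big)\Big).
\end{equation}
The three errors come, respectively, from the removed piece and the connecting arcs, from the incomplete slot, and from the terms $a,b,\varphi,\psi$.

Gronwall's lemma gives $|Z|\leq C_1K\eps\Delta+C\eps^{1/k}\lambda$. For small $c_1,\eps_1$, it follows that $|Z|\leq2C_1K\eps\Delta<\eps$ on all of $I'$. Since $U$ is convex and contains a ball about $0$, and $|x|$ is small by \eqref{crude}, we can fix $C_2$, large compared with $C_1$, so that \eqref{off} gives $\tilde u\in U$. On $I_i$ we have $\tilde y^{(k)}\in\vartheta U$ for a fixed $\vartheta<1$, so $\tilde u\in U$ there too. Finally, $\tilde v\in V$ and $\tilde x\in\cO$.

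\emph{Conclusion.} Let $t'=\sup I'$. By \eqref{off}, \eqref{on} and $|\zeta|\leq\eps\Delta$,
$$\frac{e^{-t'A}Z(t'+)}{K\eps\Delta}=\xi+O\Big(h+\frac{C_h}K+\frac{K^{1/k}}{K'}+C_2(K\eps)^{1/k}\Big).$$
Our order of choices makes the error less than $1$. By Brouwer's theorem, $Z(t'+)=0$ for some $\xi$. The new trajectory then rejoins the old one.

On the $I_i$, both costs are $O(K^2\eps^2\Delta)$. Elsewhere, $|\tilde v|\leq|v|$ and $\ell(\tilde x)-\ell(x)=O\big((\nn{x}+\eps)(|Z|+\lambda)\big)$. With $K$ and $K'$ now fixed, the total increase is at most $C\eps^2\Delta$, as claimed.
\end{proof}

\subsection{Convergence to the tangent problem}
In the next two statements, $T$ is fixed and $\eps$ tends to $0$ along a sequence.

\begin{proposition}\label{upper}
Assume \ref{H1} and $T\geq L$. Let $(z,w)$ be a trajectory of \eqref{tan}. Suppose that $\nn{x_0^\eps}+\nn{x_1^\eps}=O(\eps)$, and that the $z$-components of $x_0^\eps/\eps$ and $x_1^\eps/\eps$ tend to $z(0)$ and $z(T)$. Then, for small $\eps$, the point $x_0^\eps$ can be joined to $x_1^\eps$ in time $T$ with cost at most $\eps^2(\bar J(z,w)+o(1))$.
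\end{proposition}

\begin{proof}
Let $\eta>0$ be small. Replace $w$ by its averages on a fine partition, and use Jensen's inequality and Lemma~\ref{modes}. We obtain a mode on each interval of the partition such that the step function $w'$ of the drifts satisfies $\Vert w'-w\Vert_{L^2}\leq\eta$, and the integral of the prices is at most $\int\Phi(w)+\eta$.

Reserve two intervals of length $C\eps^{1/k}$, at the ends of $[0,T]$, for connecting arcs and rests. Elsewhere, run as many complete periods as possible of these modes, dilated by $\eps$, and rest for the remaining time. Solve for $z^\eps$ forward from $t=0$, except on the last reserved interval, where we solve backward from $t=T$.

The function $(P+B_0v)/\eps$ is bounded and converges weakly to $w'$. Hence $z^\eps/\eps$ is within $C\eta+o(1)$ of $z$. We have built a broken trajectory, with $|\zeta|\leq(C\eta+o(1))\eps$ and cost at most $\eps^2(\bar J+C\eta+o(1))$. By Lemma~\ref{chain}(iii), $e([0,T])\leq C\eps$ for small $\eps$, with $C$ independent of $\eta$. Apply Lemma~\ref{correct}, and let $\eta\to0$.
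\end{proof}

\begin{proposition}\label{lower}
Consider trajectories on $[0,T]$ with $\sup\nn{x^\eps}+\Vert v^\eps\Vert_{L^2}=O(\eps)$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Along a subsequence, $w^\eps=(P(Y^\eps,u^\eps)+B_0v^\eps)/\eps$ converges weakly in $L^2$ to some $w$, and $z^\eps/\eps$ converges uniformly to a solution of $\dot z=Az+w$. On every subinterval $I$,
\begin{equation}\label{liminf}
\liminf\frac1{2\eps^2}\int_I\big(|y^\eps|^2+|v^\eps|^2\big)\geq\int_I\Phi(w).
\end{equation}
\item If \ref{H1} holds, $T\geq L$ and the trajectories are optimal, then $(z,w)$ is optimal for \eqref{tan}. Moreover \eqref{liminf} is a limit and an equality, and $\eps^{-2}J_I\to\bar J_I(z,w)$, for every subinterval $I$.
\end{enumerate}
\end{proposition}

\begin{proof}
The convergences follow from \eqref{rem}. Fix $p\in\R^d$ and a large $\sigma$. Cut $I$ into blocks of length $\sigma\eps^{1/k}$ and a shorter remainder. On a block starting at $t_0$, set $\gamma(\tau)=\eps^{-1}y^\eps(t_0+\eps^{1/k}\tau)$. The jet of $\gamma$ is bounded. With $u^\eps$ read in the time $\tau$, we have, uniformly over the blocks,
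$$\Vert\gamma^{(k)}-u^\eps\Vert_{L^1(0,\sigma)}\leq C\sigma\eps^{1/k}+C\sqrt\sigma\,\eps^{1-1/(2k)}\longrightarrow0 .$$
So the jet of $\gamma$ is uniformly close to that of the solution of $\hat\gamma^{(k)}=u^\eps$ with the same initial jet. Two connecting arcs, of duration bounded independently of $\sigma$, make $\hat\gamma$ periodic. By \eqref{Hdef},
$$\int_0^\sigma\Big(p^\top P-\tfrac12|\gamma|^2\Big)d\tau\leq\sigma\Big(\cH(p)-\tfrac12|B_0^\top p|^2\Big)+C_p+o(1),$$
where $P$ is evaluated at the jet of $\gamma$ and at $u^\eps$. Sum over the blocks, and add the inequality $p^\top B_0v^\eps/\eps-\frac12|v^\eps/\eps|^2\leq\frac12|B_0^\top p|^2$. Letting $\eps\to0$ and then $\sigma\to\infty$, we find that the left side of \eqref{liminf} is at least $p^\top\int_Iw-|I|\cH(p)$. It is therefore at least $|I|\,\Phi\big(|I|^{-1}\int_Iw\big)$. Applying this on finer and finer partitions of $I$, and using Fatou's lemma and the lower semicontinuity of $\Phi$, we obtain \eqref{liminf}.

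For (ii), Proposition~\ref{upper} gives $\limsup\eps^{-2}J_{[0,T]}\leq\bar J(z',w')$ for every tangent trajectory $(z',w')$ with the endpoints of $z$. With (i), this shows that $(z,w)$ is optimal and that the total costs converge. Since \eqref{liminf} holds on $I$ and on the components of its complement, it is a limit and an equality on each of them.
\end{proof}

\subsection{A pointwise estimate}
The bound \eqref{crude} allows short spikes with $\rho^k$ much larger than $e(I)$. Optimality excludes them.

\begin{proposition}\label{pointwise}
Assume \ref{H1}. If a trajectory is optimal on $I$, with $|I|\geq L$ and $e(I)$ small enough, then
$$\nn{x(t)}\leq C\Big(e(I)+\sum_{t'\in\partial I,\ |t'-t|\leq1}\nn{x(t')}\Big)\qquad\forall t\in I .$$
\end{proposition}

\begin{proof}
Let $\eps$ be the quantity in parentheses. It is small by \eqref{crude}, and we may assume that it is positive. We must show that $\rho(t)\leq C\eps^{1/k}$. Let $s_1\leq1$ be a small constant. For $0<s\leq s_1$, set
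$$I_s=I\cap[t-s,t+s],\qquad E(s)=\int_{I_s}\rho^{2k},\qquad r=\rho_{\partial I_s}.$$
We claim that
\begin{equation}\label{cacc}
E(s)\leq C\big(r^{2k+1}+\eps^2s\big)\qquad\text{for }\eps^{1/k}\leq s\leq s_1 .
\end{equation}

If $|I_s|\leq\tau_0r$, this follows from Lemma~\ref{chain}(ii). Otherwise $r\leq Cs$. Put $F=E(s)+\int_{I_s}|v|^2$. On $I_s$, replace $v$ by $0$, and replace $y$ by two connecting arcs separated by a rest. Solve for $z$ from both ends of $I_s$. This gives a broken trajectory whose cost on $I_s$ is at most $C(r^{2k+1}+\eps^2s)$, and whose jump satisfies
$$|\zeta|\leq C\big(\eps s+r^{k+1}+\sqrt{sF}\big).$$
By \eqref{crude}, $r^{2k+1}\leq C\eps^2$. Hence the broken trajectory has $e(I)\leq C\eps$ and $|\zeta|\leq C\sqrt{s}\,\eps$, so Lemma~\ref{correct} applies if $s_1$ is small. By optimality,
$$J_{I_s}\leq C\big(r^{2k+1}+\eps^2s+\eps r^{k+1}+\eps\sqrt{sF}+\eps^{2+1/k}\big).$$
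On the other hand, \eqref{rem} and Lemma~\ref{chain}(iii) give $J_{I_s}\geq cF-C(r^{2k+1}+\eps^2s)$, since $\delta$ is small. Now $\eps r^{k+1}\leq r^{2k+1}+\eps^2r$ and $\eps^{2+1/k}\leq\eps^2s$. Young's inequality yields \eqref{cacc}.

The left derivative $E'(s)$ is the sum of the values of $\rho^{2k}$ at those of the points $t\pm s$ that belong to $I$. At any other end of $I_s$ we have $\rho^k\leq\eps$. Thus \eqref{cacc} gives
\begin{equation}\label{ode}
E(s)\leq C_*\big(E'(s)^{1+1/(2k)}+\eps^2s\big)\qquad\text{for }\eps^{1/k}\leq s\leq s_1 .
\end{equation}
Fix $\beta\in(0,1)$ with $C_*((2k+1)\beta)^{1+1/(2k)}\leq\beta/2$. Let $s_0=c_0\rho(t)$, which is less than $s_1$ by \eqref{crude}. If $s_0\leq\eps^{1/k}$, we are done.

Otherwise, $E(s_0)>\beta s_0^{2k+1}$ by Lemma~\ref{chain}(ii), while $E(s_1)\leq\eps^2<\beta s_1^{2k+1}$. At the first $s>s_0$ where $E(s)=\beta s^{2k+1}$, we have $E'(s)\leq(2k+1)\beta s^{2k}$. Then \eqref{ode} gives $\beta s^{2k}\leq2C_*\eps^2$. Hence $s_0\leq s\leq C\eps^{1/k}$.
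\end{proof}

\begin{corollary}\label{maxpr}
Assume \ref{H1} and \ref{H2}. If $|I|\geq2L$ and the prescribed endpoints are small enough, then optimal trajectories on $I$ exist, and they satisfy
$$e(I)+\sup_I\nn{x}\leq C\nn{x}_{\partial I}.$$
The smallness threshold and $C$ are independent of $I$.
\end{corollary}

\begin{proof}
Every small $x_0$ can be steered to $0$ in time $L$ with cost at most $C\nn{x_0}^2$. Otherwise, a sequence of counterexamples, with $\eps=\nn{x_0}$, would contradict Proposition~\ref{upper} and Lemma~\ref{tanlem}(ii). The same holds from $0$ to $x_1$. Waiting at $0$ in between, we get $J_I\leq C\nn{x}_{\partial I}^2$ for optimal trajectories. Apply \eqref{energy} and Proposition~\ref{pointwise}.
\end{proof}

\section{The nonlinear exponential turnpike theorem}\label{mainsec}

\subsection{The criterion and the exponent}

\begin{theorem}\label{mainth}
Consider problem \eqref{prob}, under the assumptions of Section~\ref{nfsec}. It has the turnpike property of Definition~\ref{tpdef} with some exponent if and only if \ref{H1} and \ref{H2} hold. In that case the exponent $\mu_*$ of the tangent problem is positive, and the property holds for every $\mu\in(0,\mu_*)$ and for no $\mu>\mu_*$.
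\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume \ref{H1} and \ref{H2}. By Lemma~\ref{tanlem}, $\mu_*>0$. Let $0<\mu<\mu'<\mu_*$. We claim that, for a large fixed $\Theta$, every optimal trajectory on $[-\Theta,\Theta]$ satisfies
\begin{equation}\label{contract}
\nn{x(0)}\leq e^{-\mu\Theta}\eps,\qquad\text{where }\eps=\max\big(\nn{x(-\Theta)},\nn{x(\Theta)}\big),
\end{equation}
provided that $\eps$ is small enough.

Suppose not, and take counterexamples with $\eps\to0$. By Corollary~\ref{maxpr} and Proposition~\ref{lower}, a subsequence of $z^\eps/\eps$ converges to an optimal tangent trajectory $z$ with $|z(\pm\Theta)|\leq1$. On $I=[-L,L]$ we have $|z|\leq Ce^{-\mu'\Theta}$, hence $\bar J_I\leq Ce^{-2\mu'\Theta}$, with $C$ independent of $\Theta$. The costs on $I$ converge, and $\rho_{\partial I}^{2k+1}=o(\eps^2)$. Proposition~\ref{pointwise} and \eqref{energy} then give
$$\nn{x^\eps(0)}\leq Ce(I)\leq\big(Ce^{-\mu'\Theta}+o(1)\big)\eps .$$
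This is a contradiction if $\Theta$ is large, and \eqref{contract} follows.

Now let $x$ be optimal on $[0,T]$, with small endpoints. By Corollary~\ref{maxpr}, $\nn{x(t)}\leq C(\nn{x_0}+\nn{x_1})$ for all $t$. So \eqref{contract} applies on every subinterval of length $2\Theta$, and \eqref{three} gives the estimate of $\nn{x(t)}$ in \eqref{tp}. The estimate of $v$ follows from Corollary~\ref{maxpr} on subintervals of length $2L$.

\emph{Necessity and optimality of the exponent.} Assume the turnpike property with exponent $\mu$. Apply Proposition~\ref{lower}(i) to optimal trajectories with endpoints $(\eps z_0,0)$ and $(\eps z_1,0)$. For every large $T$ and all $z_0,z_1$, we obtain a tangent trajectory of finite cost from $z_0$ to $z_1$ such that
\begin{equation}\label{some}
|z(t)|\leq C(|z_0|+|z_1|)\big(e^{-\mu t}+e^{-\mu(T-t)}\big).
\end{equation}

Suppose that $p(t)=e^{-tA^\top}p_0\neq0$ satisfies $\cH(p(t))\equiv0$. Then $p(t)^\top w\leq0$ whenever $\Phi(w)<\infty$, so $p^\top z$ is nonincreasing. This is impossible for $z_0=0$ and $z_1=p(T)$. Hence \ref{H1} holds, and by Proposition~\ref{lower}(ii) the trajectories in \eqref{some} are optimal.

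If $A\xi=\lambda\xi$ and $S\xi=0$, with $\xi\neq0$, then $z=\Rea(e^{\lambda t}\xi)$ has zero cost. It is the only optimal trajectory with its endpoints, because zero cost forces $w=0$. Taking $t=T/2\to\infty$ in \eqref{some}, we get $|\Rea\lambda|\geq\mu$. Hence \ref{H2} holds. By pole placement, we can even choose $\Lambda$ so that all eigenvalues of $A-\Lambda S$ satisfy $|\Rea\lambda|\geq\mu$.

It remains to pass from one optimal tangent trajectory to all of them. Let $(z',w')$ be optimal, with the same endpoints as the trajectory $(z,w)$ in \eqref{some}. Their midpoint cannot have a smaller cost. Since $\sqrt\Phi$ is convex, this forces $Sz'=Sz$ and $\Phi(w')=\Phi(w)$ almost everywhere. By Lemma~\ref{tanlem}(ii), on every interval $I$ of length $2L$,
$$\int_I\big(|Sz'|^2+|w'|^2\big)\leq C\sup_I|z|^2 .$$
Write $\dot z'=(A-\Lambda S)z'+(\Lambda Sz'+w')$, and integrate the stable part forward and the unstable part backward. We obtain \eqref{some} for $z'$, with any exponent smaller than $\mu$. Therefore $\mu\leq\mu_*$.
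\end{proof}

\begin{remark}\label{global}
Suppose that the problem is globally defined, that $\ell\geq0$, and that a trajectory whose cost on a unit interval is small enough stays, on that interval, in any prescribed neighborhood of $0$. This holds for the quadrotor, whose accelerations are bounded. It also holds if $\ell$ is bounded below by a positive constant outside each neighborhood of $0$.

Under \ref{H1} and \ref{H2}, for small endpoints and $T\geq2L$, our optimal trajectories are then exactly the global minimizers, since their cost is small. More generally, let $x_0$ be any point that can be steered to $0$, and $x_1$ any point reachable from $0$. The minimal cost is bounded as $T\to\infty$. So a global minimizer is close to $0$ at some time in $[0,\tau]$ and at some time in $[T-\tau,T]$, with $\tau$ independent of $T$. Theorem~\ref{mainth} applies between these times, and gives $\nn{x(t)}\leq C(e^{-\mu t}+e^{-\mu(T-t)})$ on $[\tau,T-\tau]$ for every $\mu<\mu_*$.
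\end{remark}

\subsection{Persistence of vibrations}
Consider the following observability condition:
\begin{enumerate}[label={\rm(H3)},leftmargin=2.6em]
\item\label{H3} the linear system \eqref{lin} has no nonzero solution with $\cK(p(t))=0$ for all $t\in\R$.
\end{enumerate}
Testing it on solutions with $z\equiv0$, and on solutions with $p\equiv0$, shows that it implies \ref{H1} and \ref{H2}.

\begin{theorem}\label{vibth}
Assume \ref{H3}, and let $\kappa\geq1$ and $0<\mu<\mu_*$. There are $L_1,T_0,\eps_0,c>0$ with the following property. Let $T\geq T_0$, and let the endpoints $x_i=(z_i,Y_i)$ satisfy
$$0<\eps=\nn{x_0}+\nn{x_1}\leq\eps_0,\qquad \nn{x_i}\leq\kappa|z_i|\quad(i=0,1).$$
Then every optimal control satisfies
\begin{equation}\label{vib}
\int_W|u(t)|\,dt\geq c\qquad\text{for every interval }W\subset[0,T]\text{ of length }L_1,
\end{equation}
and its total variation satisfies $\Var(u)\geq c\,\eps^{-1/k}e^{\mu T/(2k)}$.
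\end{theorem}

\begin{proof}
By compactness, there is $L_1\geq2L$ such that no nonzero solution of \eqref{lin} has $\cK(p)=0$ on an interval of length $L_1$. Suppose that \eqref{vib} fails. Then there are optimal trajectories $x^n$ on $[0,T_n]$, with $T_n\geq6L_1$ and with nonzero endpoint data in the cone tending to $0$, and intervals $W_n$ of length $L_1$ such that $\int_{W_n}|u^n|\to0$. Let $t_n$ be the midpoint of $W_n$.

\emph{A nontrivial limit.} Fix a large $\beta$. Let $s_n$ maximize $e^{-\beta|t-t_n|}\nn{x^n(t)}$ on $[0,T_n]$, and put $\eps_n=\nn{x^n(s_n)}$. Then $\eps_n>0$, and $\eps_n\to0$ by Corollary~\ref{maxpr}. Choose an interval $I^n\subset[0,T_n]$ of length $6L_1$ that contains $[s_n-3L_1,s_n+3L_1]\cap[0,T_n]$. On $I^n$ we have $\nn{x^n}\leq e^{6\beta L_1}\eps_n$. After a translation and an extraction, $z^n/\eps_n$ converges on $I^n$ to an optimal tangent trajectory $(z,w)$, with costate $p$.

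An end of $I^n$ within distance $1$ of $s_n$ is $0$ or $T_n$. Proposition~\ref{pointwise} and the cone condition therefore give $\eps_n\leq C\kappa\,e(I^n)$. By \eqref{energy} and the convergence of the costs, $\sup|z|\geq c/\kappa$. By Lemma~\ref{tanlem}(iii) and Gronwall's lemma, the supremum of $|z|$ over every subinterval of length $L_1$ is at least some $c_\kappa>0$, independent of $\beta$.

Suppose that $|s_n-t_n|\geq2L_1$ for infinitely many $n$. At the points between $s_n$ and $t_n$ whose distance to $s_n$ lies in $[L_1,2L_1]$, the choice of $s_n$ gives $\nn{x^n}\leq e^{-\beta L_1}\eps_n$. This is impossible if $e^{-\beta L_1}<c_\kappa$. With such a $\beta$, we thus have $W_n\subset I^n$ for large $n$. We may assume that the translated intervals $W_n$ converge to an interval $W$, on which $z\not\equiv0$.

\emph{The limit does not vibrate.} On $W_n$, the derivative $(y^n)^{(k)}$ tends to $0$ in $L^1$, and $|y^n|\leq C\eps_n$. The interpolation inequality
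$$\Vert y^{(j)}\Vert_{L^1}\leq C\big(\Vert y^{(k)}\Vert_{L^1}^{j/k}\Vert y\Vert_{L^1}^{1-j/k}+\Vert y\Vert_{L^1}\big)$$
gives $\Vert y_j^n\Vert_{L^1(W_n)}=o(\eps_n^{1-j/k})$ for $1\leq j<k$. Every monomial of $N$ contains such a factor or a component of $u^n$. Bounding its other factors uniformly, we get $N(Y^n,u^n)/\eps_n\to0$ in $L^1(W_n)$.

Let $\bar y,\bar v$ be weak limits of $y^n/\eps_n$ and $v^n/\eps_n$. Then $w=B\bar y+B_0\bar v$ on $W$. By Proposition~\ref{lower}(ii), $\int_W\Phi(w)\geq\frac12\int_W(|\bar y|^2+|\bar v|^2)$. Hence
$$\int_W\cH(p)=\int_W\big(p^\top w-\Phi(w)\big)\leq\frac12\int_W\big(|B^\top p|^2+|B_0^\top p|^2\big),$$
so that $\cK(p)=0$ on $W$. Since $\sqrt\cK$ is sublinear, $\cK$ has zero gradient wherever it vanishes. Thus $(z,p)$ is a nonzero solution of \eqref{lin} on $W$ with $\cK(p)=0$. This contradiction proves \eqref{vib}.

\emph{Total variation.} Let $W$ be the interval of length $L_1$ centered at $T/2$, and put $\eps'=\eps e^{-\mu T/2}$. Theorem~\ref{mainth} and the equation for $y_{k-1}$ give $|\int_Iu|\leq C{\eps'}^{1/k}$ for every interval $I\subset W$. Cutting $W$ into $\nu$ equal parts, we obtain
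$$c\leq\int_W|u|\leq\frac{L_1}\nu\Var(u)+C\nu{\eps'}^{1/k}.$$
It remains to take for $\nu$ the integer part of $c/(2C{\eps'}^{1/k})$.
\end{proof}

\subsection{Control-affine and mechanical systems}\label{classes}
Consider first, in $\R^n$, the smooth problem
\begin{equation}\label{aff}
\dot x=f(x)+\sum_{i=1}^mu_ig_i(x)+\sum_{j=1}^{m'}v_jh_j(x),\qquad \min\int_0^T\Big(\ell(x)+\tfrac12|v|^2\Big)dt,
\end{equation}
with $(u,v)\in U\times V$, $f(0)=0$ and $\ell(x)=\frac12x^\top Qx+O(|x|^3)$. We assume that $Q>0$, that $1\leq m<n$, and that $G=(g_1(0),\dots,g_m(0))$ has rank $m$. After a linear change of $u$, we have $G^\top QG=I_m$. Let $\pi:\R^n\to\R^{n-m}$ be linear, with kernel the range of $G$. Define the skew-symmetric matrix
$$\Gamma(p)_{ij}=p^\top\pi\,[g_i,g_j](0),\qquad [g_i,g_j]=Dg_j\,g_i-Dg_i\,g_j .$$

\begin{corollary}\label{affine}
Under these assumptions, the following hold.
\begin{enumerate}[label={\rm(\roman*)}]
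\item Problem \eqref{aff} has the turnpike property, with $|x|$ in place of $\nn{x}$, if and only if the Kalman condition holds for $Df(0)$ and the matrix with columns
$$g_i(0),\qquad h_j(0),\qquad [g_i,g_{i'}](0).$$
\item If $U$ is the Euclidean ball of radius $M$, then $\cK(p)=\frac{M^2}8\Vert\Gamma(p)\Vert^2$, with the operator norm. If $m=2$, then for any $U$ one has $\cK(p)=c_U\Gamma(p)_{12}^2$ with $c_U>0$, so that $\mu_*$ is given by Remark~\ref{quadratic}.
\item If $m\geq2$, then for given $Q$ and $G$, condition \ref{H3} holds for an open dense set of values of $(Df(0),Dg_i(0),h_j(0))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Put $y=G^\top Qx$ and $z'=\pi x$. Then $x^\top Qx=|y|^2+|Sz'|^2$ with $S$ invertible, so \ref{H2} holds. Expand
$$\pi f(x)=Az'+By+O(|x|^2),\qquad \pi g_i(x)=N_iz'+\sum_jy_j\,\pi Dg_i(0)g_j(0)+O(|x|^2).$$
The change of variable $z=z'-\sum_iy_iN_iz'$ removes the terms $u_iN_iz'$. It gives the normal form with $k=1$, with $B_0=\pi(h_1(0),\dots,h_{m'}(0))$ and $N=\sum_{i,j}u_iy_j\,\pi Dg_i(0)g_j(0)$. The symmetric part of this bilinear term has zero mean along periodic functions. Hence
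$$\cK(p)=\sup_{\dot y\in U}\av{\tfrac12y^\top\Gamma(p)\dot y-\tfrac12|y|^2}.$$
The integrand is at most $\frac18|\Gamma(p)\dot y|^2$. For the ball, the value $\frac{M^2}8\Vert\Gamma(p)\Vert^2$ is attained on a circle, run at speed $M$ in a plane on which $\Gamma(p)$ attains its norm. Since every $U$ contains a ball, $\cK(p)=0$ if and only if $\Gamma(p)=0$. For $m=2$, the symmetry $y(t)\mapsto-y(-t)$ shows that $\cK$ is even. This proves (ii).

Condition \ref{H1} is now the Kalman condition for $A$ and the columns of $B$, $B_0$ and $\pi[g_i,g_{i'}](0)$. By the Hautus test, it is equivalent to the condition in (i). So (i) follows from Theorem~\ref{mainth}.

For (iii), let $\xi=\pi[g_1,g_2](0)$. It suffices that \eqref{lin} be observable through $\xi^\top p$. This means that a certain polynomial in the data does not vanish. To see that the polynomial is not zero, choose $\pi$ so that $S=I$, and take $B=0$, $B_0=0$, $\xi=(1,\dots,1)^\top$ and $A$ diagonal with distinct positive entries. Then \eqref{lin} has simple eigenvalues, and $\xi^\top p\neq0$ on each eigenvector.
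\end{proof}

\begin{remark}
For the unicycle $\dot x_1=u_1\cos x_3$, $\dot x_2=u_1\sin x_3$, $\dot x_3=u_2$, with $|u|\leq M$ and $\ell=\frac12|x|^2$, the linearization is not controllable. Nevertheless the turnpike property holds, and $\mu_*=M/2$.

Vibrations may also slow the turnpike down. Take $\dot y=u\in\R^2$ with $|u|\leq2$, and
$$\dot z_1=z_2+y_1u_2,\qquad \dot z_2=y_1,\qquad \ell=\tfrac12(\alpha z_1^2+z_2^2+|y|^2).$$
The characteristic polynomial is $\lambda^4-\lambda^2+\alpha$ for the linearized problem, and $\lambda^4-(1+\alpha)\lambda^2+2\alpha$ for the tangent problem. As $\alpha\to\infty$, the linear exponent tends to infinity while $\mu_*\to\sqrt2$. For large $\alpha$, the estimate predicted by $\cE(D)$ is therefore false, and not merely suboptimal.
\end{remark}

Consider now, with $q\in\R^n$ and $u\in U$, the smooth mechanical problem
\begin{equation}\label{mech}
\ddot q=F(q,\dot q)+\sum_{i=1}^mu_iG_i(q),\qquad \min\int_0^T\ell(q)\,dt,
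\end{equation}
where $F(0,0)=0$, $\ell(q)=\frac12q^\top Qq+O(|q|^3)$ and $Q>0$. As before, $1\leq m<n$, the matrix $G=(G_1(0),\dots,G_m(0))$ has rank $m$ and is normalized by $G^\top QG=I_m$, and $\pi:\R^n\to\R^{n-m}$ has kernel the range of $G$. For $p=(p_1,p_2)\in(\R^{n-m})^2$, set
$$\Sigma(p)_{ij}=-\tfrac12\,p_2^\top\pi\Big(DG_i\,G_j+DG_j\,G_i-\partial^2_{\dot q}F(G_i,G_j)\Big)\Big|_{q=\dot q=0}.$$
The vector in parentheses is the symmetric product of $G_i$ and $G_j$.

\begin{corollary}\label{mechcor}
Problem \eqref{mech} has the normal form \eqref{prob} with $k=2$, with $\nn{x}$ comparable to $|q|+|\pi\dot q|+|\dot q|^2$, and with
$$\cK(p)=\sup_{\ddot y\in U}\av{\dot y^\top\Sigma(p)\dot y-\tfrac12|y|^2}.$$
It has the turnpike property if and only if \ref{H1} holds, in particular if the linearization is controllable. For $m=1$ and $U=[-M,M]$, one has $\cK(p)=\frac5{12}M^2\max(\Sigma(p),0)^2$.
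\end{corollary}

\begin{proof}
Put $y=G^\top Qq$ and $z_1=\pi q$. Give the weight $2$ to $y,z_1,\dot z_1$ and the weight $1$ to $\dot y$. Up to terms of weight at least $3$, there are constant matrices such that
\begin{multline*}
\ddot z_1=A_1z_1+A_2\dot z_1+B_1y+B_2\dot y+\sum_iu_iN_iz_1\\
+\tfrac12\pi\,\partial_{\dot q}^2F(0,0)(G\dot y,G\dot y)+\sum_{i,j}u_iy_j\,\pi DG_i(0)G_j(0).
\end{multline*}
The variable $z_2=\dot z_1-B_2y-\sum_i\dot y_iN_iz_1$ removes $B_2\dot y$ and $u_iN_iz_1$. This gives the normal form, with $z=(z_1,z_2)$. The formula for $\cK$ follows from $\langle\ddot y_iy_j\rangle=-\langle\dot y_i\dot y_j\rangle$. Since $Sz=0$ means $z_1=0$, and the first component of $Az$ is $z_2$, condition \ref{H2} holds. Apply Theorem~\ref{mainth} and Lemma~\ref{square}.
\end{proof}

\begin{remark}
Suppose that there is no penalized input, and that \eqref{aff} or \eqref{mech} is linearizable by static feedback near the origin. The involutivity conditions for such a linearization give $\Gamma=0$ or $\Sigma=0$, respectively. Then $\cK=0$, and $\cE(D)$ gives the correct exponent. The quadrotor shows that flatness alone does not suffice.
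\end{remark}

\section{Conclusion and perspectives}\label{concl}

For problems in the normal form \eqref{prob}, the modes lost in the order drop can return in the nonlinear problem as an oscillation whose amplitude follows the distance to the turnpike. Their effect is summarized by one convex function $\cK$, added to the Hamiltonian of the linearized problem. With this correction, controllability and the absence of unobservable imaginary modes are necessary and sufficient for the local exponential turnpike, and the optimal exponent is identified. Under \ref{H3}, and for small endpoints in a cone, the state has a turnpike while the control does not.

Several situations are not covered. If the cheap inputs have different orders, several fast time scales interact. If $\dot z$ contains nonlinear terms of weight less than $k$, some drifts may become free at leading order, and we expect the tangent problem to be singular in turn. If the running cost is not stationary at the equilibrium, the static multiplier brings nonlinear terms into the averaged cost, and convexity may be lost. Finally, we have not estimated the costate of the nonlinear problem, nor described the individual switchings. For the quadrotor, Lemma~\ref{square} suggests that the optimal controls are asymptotically square waves with an exponentially varying frequency.

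\end{document}
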